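# On the Oscillation and Length of the Trajectory of Regularized Solutions of a P₀-Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Sznajder and Gowda proved that a bounded Tikhonov trajectory of a polynomial $\mathbf P_0$-complementarity problem converges, by showing that it cannot oscillate forever. We study how much it can oscillate first. (i) For maps of degree $d\ge2$ on $R^n$, $n\ge 2$, the largest possible number of swings of one coordinate across an interval is $d(d+1)^{n-2}$, up to a factor of at most $(d+1)/(d-1)$. (ii) For every $n\ge200$, there is a linear complementarity problem with a symmetric positive definite matrix of order $n$ whose trajectory is at least $2^{\sqrt{n/32}}/32$ times as long as the norm of its limit. (iii) These examples attain, up to a constant, the dimension-free bound $O(\sqrt{\log\kappa})$ on that ratio, where $\kappa$ is the condition number, and they do so in dimension $O((\log\log\kappa)^2)$.

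**Key Words** $\mathbf P_0$-complementarity problem, Tikhonov trajectory, oscillation, length, monotone, extended formulation

## 1 INTRODUCTION

Let $f:R^n\to R^n$ be a continuous $\mathbf P_0$-function: whenever $x\ne y$, some index $i$ satisfies $x_i\neq y_i$ and $(x_i-y_i)[f_i(x)-f_i(y)]\ge0$. The problem NCP($f$) asks for a vector $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad \langle x,f(x)\rangle=0. \tag{1.1}$$

For $f(x)=Mx+q$ it is written LCP($M,q$). For each $\varepsilon>0$, the regularized problem NCP($f+\varepsilon I$) has exactly one solution $x(\varepsilon)$, and this solution is continuous in $\varepsilon$ [5], [14].

If $f$ is monotone and (1.1) is solvable, then $x(\varepsilon)$ tends to the least-norm solution as $\varepsilon\downarrow0$ [16]; see also Theorem 3.2 of [17]. If $f$ is a polynomial, Sznajder and Gowda (Theorem 5.2, [17]) showed that $x(\varepsilon)$ converges or tends to infinity in norm. Their reason is that any other trajectory would enter and leave a box infinitely often, whereas a semi-algebraic set has finitely many components. Neither theorem says how far the trajectory travels before it settles. This leads to three questions:

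(*i*) When $f$ is a polynomial, how many times can the trajectory swing back and forth?

(*ii*) When $f$ is affine and monotone, is the length of the trajectory at most a polynomial in $n$ times the norm of its limit?

(*iii*) How does this length depend on the condition number?

Torralba [18] and Bolte and Pauwels [3] constructed convex functions in the plane whose Tikhonov paths have infinite length. As noted in [3], this is impossible for bounded semi-algebraic paths. Exponentially many breakpoints are known for complementary pivoting [13] and for the regularization paths of support vector machines [8] and the Lasso [12]. Central paths can have exponential total curvature [1]. These results do not bound the length of a Tikhonov trajectory from below. For gradient flows of convex quadratics, Gupta, Balakrishnan and Ramdas [9] showed that the worst-case relative length has order $\min\{\sqrt n,\sqrt{\log\kappa}\}$.

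In Section 3 we answer (*i*) up to a factor of $3$ for degrees $d\ge2$, and up to a factor of $n+1$ for affine maps. Section 4 collects elementary upper bounds for monotone affine problems. Our main result, in Section 5, answers (*ii*) in the negative, even for symmetric positive definite matrices. To our knowledge, it is the first superpolynomial lower bound on this length for monotone affine problems. It also settles (*iii*) up to a constant when the dimension is at least of order $(\log\log\kappa)^2$. The exact growth in $n$ remains undetermined: our lower bound is $2^{\Omega(\sqrt n)}$ and our upper bound is $2^{O(n)}$.

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\log$ for the natural logarithm, and $t^+=\max\{t,0\}$. Positive (semi)definite matrices need not be symmetric unless this is stated. For a positive definite $M$, we put $\kappa(M)=\|M\|/\mu$, where $\mu$ is the least eigenvalue of $(M+M^T)/2$.

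**Definition 2.1** *Let $0\le a<b$.*

1. *The coordinate $x_i$ makes $m$ swings across $[a,b]$ if there are $0<\varepsilon_0<\dots<\varepsilon_m$ at which $x_i(\varepsilon)$ is alternately $\le a$ and $\ge b$.*
2. *The length $\mathcal L$ of the trajectory is the supremum of $\sum_j\|x(\varepsilon_j)-x(\varepsilon_{j-1})\|$ over all finite increasing sequences in $(0,\infty)$.*

We use the following form of Bézout's theorem.

**Theorem 2.1** *(Example 8.4.2, [7]) The common zero set of $k$ forms of degree $d$ in complex projective $k$-space has at most $d^k$ isolated points.*

## 3 NUMBER OF SWINGS IN THE POLYNOMIAL CASE

We begin with an example in which each new variable multiplies the number of swings by $d+1$. It combines Chebyshev polynomials with the folding found in Murty's triangular problem [13].

**Example 3.1** Let $n\ge2$ and $d\ge1$. Put $T(t)=-C_d(1-2t)$, where $C_d$ is the Chebyshev polynomial of degree $d$. Then $T(0)=-1$, and $T$ takes the values $\pm1$ alternately at $d+1$ points of $[0,1]$, including both ends. Define polynomials of degree at most $d$ by

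$$p_2(x)=T(x_1),\qquad p_{i+1}(x)=T(x_i)+2x_i-2p_i(x)\quad(2\le i<n).$$

For $\delta>0$, let

$$f_1(x)=\delta(x_1-1),\qquad f_i(x)=x_i-p_i(x)\quad(i\ge2).$$

Each $p_i$ depends only on $x_1,\dots,x_{i-1}$. The first index at which two vectors differ therefore verifies the $\mathbf P_0$-property. The trajectory is

$$x_1(\varepsilon)=\frac{\delta}{\delta+\varepsilon},\qquad x_i(\varepsilon)=\frac{p_i(x(\varepsilon))^+}{1+\varepsilon}\quad(i\ge2),$$

so it is bounded and has a limit $x^*$ as $\varepsilon\downarrow0$.

Let $\Phi(u)=T(u^+)+2u^+-2u$. This function equals $-1-2u$ on $[-1,0]$ and $T(u)$ on $[0,1]$. It thus takes the values $\pm1$ alternately at $d+2$ points of $[-1,1]$, including both ends. Let $h=\Phi^{n-2}\circ T$, where the exponent denotes iteration. By induction and the intermediate value theorem, $h$ takes the values $\pm1$ alternately at $m+1$ points of $[0,1]$, where $m=d(d+1)^{n-2}$.

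Move any of these points that lies at $0$ or $1$ slightly into $(0,1)$. For each of the resulting points $t$, take $\varepsilon=\delta(1-t)/t$, so that $x_1(\varepsilon)=t$. Since $x_i=p_i^+$ implies $p_{i+1}=\Phi(p_i)$, we have $x_n(\varepsilon)\to h(t)^+$ as $\delta\downarrow0$. For small $\delta$, the values $x_n(\varepsilon)$ are therefore alternately within $0.1$ of $0$ and of $1$. Hence $x_n$ makes $d(d+1)^{n-2}$ swings across $[0.1,0.9]$.

This example is close to the worst case.

**Theorem 3.1** *For $n\ge2$, let $W(n,d)$ be the largest number of swings of one coordinate across one interval, over all polynomial $\mathbf P_0$-functions on $R^n$ of degree at most $d$. Then*

$$d(d+1)^{n-2}\le W(n,d)\le\frac{d(d+1)^{n-1}-2^{n-1}}{d-1}\qquad(d\ge2),$$

$$2^{n-2}\le W(n,1)\le(n+1)2^{n-2}.$$

**Proof.** Example 3.1 gives the lower bounds. For the upper bounds, suppose that $x_i$ makes $m$ swings across $[a,b]$.

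Let $\alpha$ be an index set containing $i$, and put $k=|\alpha|$. Let $f_\alpha:R^\alpha\to R^\alpha$ be obtained from $f$ by setting the other variables to zero and keeping the components in $\alpha$. For $\varepsilon>0$, the matrix $f_\alpha'(z)+\varepsilon I$ is nonsingular. Indeed, a null vector $v\neq 0$ would give

$$tv_j[f_{\alpha,j}(z+tv)-f_{\alpha,j}(z)]=-\varepsilon t^2v_j^2+O(t^3)<0$$

for small $t\neq0$ and every $j$ with $v_j\ne0$, against the $\mathbf P_0$-property. So the set $\{(z,\varepsilon):\varepsilon>0,\ f_\alpha(z)+\varepsilon z=0\}$ is a smooth curve.

By Sard's theorem, some $c\in(a,b)$ is a regular value of $z_i$ on all these curves. Every real solution of

$$f_\alpha(z)+\varepsilon z=0,\qquad z_i=c \tag{3.1}$$

with $\varepsilon>0$ then has a nonsingular Jacobian. Let $m_\alpha$ be the number of positive values of $\varepsilon$ that occur in real solutions. The trajectory meets the hyperplane $x_i=c$ for at least $m$ values of $\varepsilon$. Each meeting solves (3.1) with $\alpha$ the support of $x(\varepsilon)$, and this support contains $i$ because $c>0$. Thus $m\le\sum_\alpha m_\alpha$.

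Multiplying monomials by powers of $z_i/c$, we obtain a homogeneous map $G$ of degree $d$ that agrees with $f_\alpha$ where $z_i=c$. If $d=1$, then each $-\varepsilon$ is an eigenvalue of $G$, so $m_\alpha\le k$.

If $d\ge2$, consider the projective system $G(z)+\lambda^{d-1}z=0$. Each real solution of (3.1) with $\varepsilon>0$ gives $d-1$ zeros $(z:\lambda)$, one for each root of $\lambda^{d-1}=\varepsilon$. These zeros are nonsingular, hence isolated. The point $(0:1)$ is a further isolated zero, since $G'(0)=0$. Theorem 2.1 gives $(d-1)m_\alpha+1\le d^k$.

In both cases $m_\alpha\le1+d+\dots+d^{k-1}$. There are $\binom{n-1}{k-1}$ sets $\alpha$ of size $k$, and summing over $k$ gives the stated bounds. ∎

**Remarks** (1) The projective count is the one used by Cartwright and Sturmfels [4] for tensor eigenvalues. Summation over supports is the usual way to count Pareto eigenvalues [15], [11].

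(2) Example 3.1 bears directly on the set used in the proof of Theorem 5.2 of [17]. Let $D=\mathrm{diag}(\eta,\dots,\eta,1)$ with $\eta>0$. The $\mathbf P_0$-function $Df(D^{-1}x)$ has trajectory $Dx(\varepsilon)$, and $x_n^*=h(1)^+\in\{0,1\}$. Take $\delta$ and then $\eta$ small, and let $B$ be the cube of half-width $1/4$ about $Dx^*$. The set $\{\varepsilon\in(0,1):Dx(\varepsilon)\in B\}$ then has at least $d(d+1)^{n-2}/2$ components.

## 4 UPPER BOUNDS IN THE MONOTONE CASE

We now turn to questions (*ii*) and (*iii*). Without the sign constraints, the trajectory is short.

**Example 4.1** Let $M$ be symmetric positive definite. In an orthonormal eigenbasis, each coordinate of $-(M+\varepsilon I)^{-1}q$ is monotone in $\varepsilon$. This curve therefore has length at most $\sqrt n\,\|M^{-1}q\|$.

For the complementarity problem we have the following bounds. They come from the standard monotonicity inequality, and we include them for comparison with Section 5.

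**Theorem 4.1** *Let $M$ be positive semidefinite, let* LCP($M,q$) *be solvable, and let $x^*$ be the limit of the trajectory. Then*

(a) *$\sum_j\|x(\varepsilon_j)-x(\varepsilon_{j-1})\|^2\le\|x^*\|^2$ for every increasing sequence $\{\varepsilon_j\}$, so a coordinate makes at most $\|x^*\|^2/(b-a)^2$ swings across $[a,b]$;*

(b) *$\mathcal L\le\big(2+\sqrt{\log\kappa(M)}\big)\|x^*\|$ if $M$ is positive definite;*

(c) *$\mathcal L\le2n^{3/2}2^{n/2}\|x^*\|$.*

**Proof.** Put $x(0)=x^*$, and let $\mu\ge0$ be the least eigenvalue of $(M+M^T)/2$. For $\varepsilon>\delta\ge0$, write $u=x(\varepsilon)$ and $v=x(\delta)$. Complementarity gives $\mu\|u-v\|^2+\langle\varepsilon u-\delta v,u-v\rangle\le0$, that is,

$$\|u-v\|^2\le\frac{\varepsilon-\delta}{\varepsilon+\delta+2\mu}\big(\|v\|^2-\|u\|^2\big). \tag{4.1}$$

Hence $\|x(\varepsilon)\|$ is nonincreasing, and (a) follows by telescoping. Also $\varepsilon\|u\|^2\le-\langle u,q\rangle\le\langle u,Mx^*\rangle$, so

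$$\|x(\varepsilon)\|\le\|M\|\,\|x^*\|/\varepsilon. \tag{4.2}$$

For (b), the fraction in (4.1) is at most $\frac12\log\frac{\varepsilon+\mu}{\delta+\mu}$. By the Cauchy–Schwarz inequality, the length over $[\delta,\varepsilon]$ is at most

$$\|x(\delta)\|\Big(\tfrac12\log\frac{\varepsilon+\mu}{\delta+\mu}\Big)^{1/2}.$$

Apply this to $[0,\|M\|]$ and to the intervals $[e^j\|M\|,e^{j+1}\|M\|]$, $j\ge0$. Using (4.2), we obtain

$$\mathcal L\le\Big(\sqrt{\tfrac12\log(1+\kappa(M))}+\tfrac1{\sqrt2}\sum_{j\ge0}e^{-j}\Big)\|x^*\|,$$

which implies (b).

For (c), fix an index set $\alpha$. Consider the components of $x_\alpha=-(M_{\alpha\alpha}+\varepsilon I)^{-1}q_\alpha$ and the quantities $q_j+M_{j\alpha}x_\alpha$ for $j\notin\alpha$. These $n$ functions of $\varepsilon$ are rational of degree at most $n$. Those of them and of their derivatives that are not identically zero have at most $3n^2$ positive zeros in all.

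Taken over all $\alpha$, these zeros cut $(0,\infty)$ into at most $4n^22^n$ intervals. On each interval one set $\alpha$ describes the trajectory, and every coordinate is monotone. The length over the interval is then at most $\sqrt n$ times the distance between the ends of the corresponding arc. Part (a) and the Cauchy–Schwarz inequality now give (c). ∎

## 5 A LONG TRAJECTORY WITH A POSITIVE DEFINITE MATRIX

Inequality (4.1) indicates what a long trajectory must do. To make $N$ swings of width about $N^{-1/2}$ with a bounded norm, it must let $\varepsilon$ change by a constant factor during a typical swing, while the squared norm changes by only about $1/N$. We obtain such slow growth from the function $\rho^{1/N}$ on $[1,e^{2N}]$, which we approximate with $O(\log^2N)$ nonnegative variables.

Two known devices enter here. Lemma 5.2 is a hyperbolic version of the reflections of Ben-Tal and Nemirovski [2]; see also Kaibel and Pashkovich [10]. Repeated square roots are a standard way to approximate the logarithm by conic constraints; see, e.g., [6]. Since our linear equations will be enforced by a penalty, we must keep track of the effect of violating them.

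**Definition 5.1** *Let $\Lambda\ge1$. A nondecreasing $\Lambda$-Lipschitz function $g:R\to R$ has an $(m,\Lambda)$-representation if there are affine maps $\ell:R\times R^{2m}\to R$ and $E:R\times R^{2m}\to R^m$, with all coefficients and constant terms at most $\Lambda$ in absolute value, such that*

(R1) *$\ell(\rho,y)\le g(\rho)+\Lambda\|E(\rho,y)\|_1$ for all $\rho\in R$ and $y\ge0$;*

(R2) *for each $\rho$ there is a $y\ge0$ with $E(\rho,y)=0$, $\ell(\rho,y)=g(\rho)$ and $\max\{|g(\rho)|,\|y\|_\infty\}\le\Lambda(1+|\rho|)$.*

**Lemma 5.1** *If $g$ has an $(m,\Lambda)$-representation and $g'$ has an $(m',\Lambda')$-representation, then $g'\circ g$ has an $(m+m',2\Lambda\Lambda')$-representation.*

**Proof.** Use the maps $\ell'(\ell(\rho,y),y')$ and $\big(E(\rho,y),E'(\ell(\rho,y),y')\big)$. Their coefficients are at most $\Lambda\Lambda'+\Lambda'$ in absolute value. Since $g'$ is nondecreasing and $\Lambda'$-Lipschitz,

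$$\ell'\le g'(\ell)+\Lambda'\|E'\|_1\le g'(g(\rho))+\Lambda\Lambda'\|E\|_1+\Lambda'\|E'\|_1 .$$

This is (R1). Property (R2) follows from $\Lambda'(1+|g(\rho)|)\le2\Lambda\Lambda'(1+|\rho|)$. ∎

Let $J_0=\{0\}$, and for $i\ge1$ let $J_i$ be the set of odd integers $j$ with $|j|<2^i$. For $\tau>0$ and $A=2^m\tau$ with $m\ge1$, define

$$\sigma_{\tau,A}(\rho)=\min_{j\in J_m}\tfrac12\big(\rho e^{-j\tau}+e^{j\tau}\big).$$

This is a minimum of tangent lines to $\sqrt\rho$. For $\rho=e^{2\theta\tau}$ we have

$$\sigma_{\tau,A}(\rho)=\sqrt\rho\,\cosh\big(\tau\,\mathrm{dist}(\theta,J_m)\big). \tag{5.1}$$

In particular,

$$\sqrt\rho\le\sigma_{\tau,A}(\rho)\le e^{\tau^2/2}\sqrt\rho\qquad(1\le\rho\le e^{2A}). \tag{5.2}$$

**Lemma 5.2** *The function $\sigma_{\tau,A}$ has an $(m,2e^A)$-representation.*

**Proof.** The function is nondecreasing and $e^A$-Lipschitz. Put

$$H_i(u,v)=\min_{j\in J_i}\tfrac12(ue^{-j\tau}+ve^{j\tau}).$$

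For $i\ge1$, pairing $j$ with $-j$ gives

$$H_i(u,v)=\min_{j\in J_i,\ j>0}\Big[\tfrac12(u+v)e^{-j\tau}+\min\{u,v\}\sinh(j\tau)\Big]. \tag{5.3}$$

Let $y=(a_1,b_1,\dots,a_m,b_m)$ and $c_i=2^{i-1}\tau$. Starting from $(u_m,v_m)=(\rho,1)$, define for $i=m,\dots,1$

$$u_{i-1}=e^{-c_i}(v_i+a_i),\qquad v_{i-1}=e^{c_i}(u_i-a_i),\qquad E_i=(u_i-a_i)-(v_i-b_i).$$

Finally let $\ell=H_0(u_0,v_0)=(u_0+v_0)/2$. The variable $a_i$ does not occur in $u_i$ or $v_i$, and $\sum c_i<A$. So all coefficients of $u_i,v_i,\ell$ are at most $e^A$ in absolute value, and those of $E_i$ are at most $2e^A$.

The positive elements of $J_i$ form the set $2^{i-1}+J_{i-1}$. Hence

$$H_{i-1}(u_{i-1},v_{i-1})=\min_{j\in J_i,\ j>0}\Big[\tfrac12(u_i+v_i)e^{-j\tau}+(u_i-a_i)\sinh(j\tau)\Big]. \tag{5.4}$$

If $y\ge0$, then $u_i-a_i\le\min\{u_i,v_i\}+|E_i|$. Comparing (5.3) with (5.4), we get

$$H_{i-1}(u_{i-1},v_{i-1})\le H_i(u_i,v_i)+e^A|E_i|.$$

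Summing over $i$ gives (R1), because $H_m(\rho,1)=\sigma_{\tau,A}(\rho)$.

For (R2), choose $a_i=(u_i-v_i)^+$ and $b_i=(v_i-u_i)^+$ for $i=m,\dots,1$. Then $E_i=0$, $u_i-a_i=\min\{u_i,v_i\}$ and $v_i+a_i=\max\{u_i,v_i\}$. Thus (5.3) and (5.4) agree, and $\ell=\sigma_{\tau,A}(\rho)$. Also $|u_i|,|v_i|\le e^A\max\{1,|\rho|\}$, which gives the remaining bound. ∎

Next we build two slowly increasing functions whose difference oscillates.

**Lemma 5.3** *Let $k\ge5$, $N=2^k$ and $\rho_r=e^{2r}$ for $r=1,\dots,N$. There are functions $g_1,g_2$, nonnegative on $[0,\infty)$, with $(m_1,e^{4N})$- and $(m_2,e^{4N})$-representations, where $m_1+m_2=3k^2+4k$. They satisfy $1\le g_i(\rho_r)\le3$, and $\Delta_r=g_1(\rho_r)-g_2(\rho_r)$ satisfies*

$$|\Delta_r|\le\frac{0.1}{N}\quad(r\text{ odd}),\qquad\frac{0.4}{N}\le\Delta_r\le\frac2N\quad(r\text{ even}).$$

**Proof.** Put $\tau=1/N$ and $A_j=2^{1-j}N$, and define

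$$S=\sigma_{\tau,A_k}\circ\dots\circ\sigma_{\tau,A_1},\qquad g_1=S\circ\sigma_{1,N},\qquad g_2=S\circ\sigma_{\tau,N}.$$

Every factor maps $[0,\infty)$ into itself. We have $A_j/\tau=2^{2k+1-j}$, so Lemmas 5.1 and 5.2 give representations with

$$m_1+m_2=k+2k+2\sum_{j=1}^k(2k+1-j)=3k^2+4k.$$

Since $\sum A_j<2N$, their constants are at most $2^{2k+1}e^{3N}\le e^{4N}$.

Suppose that $0\le\xi\le N+1$ and $\log u\in\xi+[0,\tau^2]$. We claim that after $j$ factors of $S$ have been applied to $u$, the logarithm of the result lies in $2^{-j}\xi+[0,\tau^2]$. For $j<k$, this range is contained in $[0,2A_{j+1}]$. So (5.2) applies to the next factor and yields the claim for $j+1$. In particular, $\log S(u)\in\xi/N+[0,\tau^2]$.

Let $\lambda=\log\cosh1\in(0.433,0.434)$. Put $\chi_r=0$ for odd $r$ and $\chi_r=1$ for even $r$. By (5.1), $\log\sigma_{1,N}(\rho_r)=r+\lambda\chi_r$. By (5.2), $\log\sigma_{\tau,N}(\rho_r)\in r+[0,\tau^2]$. Therefore

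$$\log g_1(\rho_r)\in\frac{r+\lambda\chi_r}N+[0,N^{-2}],\qquad\log g_2(\rho_r)\in\frac rN+[0,N^{-2}].$$

As $N\ge32$, both values $g_i(\rho_r)$ lie in $[1,3]$. So $\Delta_r$ is the difference of these two logarithms multiplied by a number in $[1,3]$, and the estimates follow. ∎

We can now prove the main result.

**Theorem 5.1** *Let $k\ge5$, $N=2^k$ and $n=6k^2+8k+5$. There are a symmetric positive definite $M\in R^{n\times n}$ and a vector $q\in R^n$ such that*

(a) *$\kappa(M)\le e^{43N}$, and the solution $x^*$ of* LCP($M,q$) *satisfies $0<\|x^*\|\le\sqrt{26}$;*

(b) *the second coordinate of the trajectory makes $N-1$ swings across $\big[\frac1{8\sqrt N},\frac3{8\sqrt N}\big]$.*

*In particular, $\mathcal L\ge\sqrt N\,\|x^*\|/22$.*

**Proof.** Let $(\ell^i,E^i)$ be the representations of $g_i$ given by Lemma 5.3. Put

$$\gamma=N^{-1/2},\qquad\Lambda=e^{4N},\qquad\zeta=e^{-2N}.$$

Write $x\in R^n$ as

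$$x=(s,\ t,\ e^{-8N}z),\qquad z=(\rho,\ y^1,\ y^2,\ \omega_1,\ \omega_2),$$

where $y^i\in R^{2m_i}$ and $s,t,\rho,\omega_1,\omega_2$ are scalars. Let $\mathcal E(x)$ be the affine vector with components

$$E^1(\rho,y^1),\quad E^2(\rho,y^2),\quad s+\ell^1(\rho,y^1)-5-\omega_1,\quad s+\gamma t+\ell^2(\rho,y^2)-5-\omega_2 .$$

Define

$$F(x)=\rho+e^{16N}\|\mathcal E(x)\|^2,\qquad M=\nabla^2F+\tfrac12I,\qquad q=\nabla F(0).$$

The function $F$ is a convex quadratic and is nonnegative on $R^n_+$. For every $\varepsilon\ge0$, with $x(0)=x^*$,

$$x(\varepsilon)\ \text{ minimizes }\ F(x)+\tfrac12\big(\varepsilon+\tfrac12\big)\|x\|^2\ \text{ over }R^n_+. \tag{5.5}$$

The linear part of $\mathcal E$ has at most $n\le e^N$ rows and columns, and its entries are at most $e^{12N}$ in absolute value. So $\|\nabla^2F\|\le2e^{42N}$ and $\kappa(M)\le4e^{42N}+1\le e^{43N}$.

*Step 1: the sublevel sets of $F$.* Let $x\ge0$ and $F(x)\le\rho_r$. Then $\rho\le\rho_r$ and $\|\mathcal E(x)\|\le e^{-7N}$, so $\Lambda\|\mathcal E(x)\|_1\le\zeta$. By (R1), the monotonicity of $g_i$, and $\omega_i\ge0$,

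$$s\ge5-g_1(\rho_r)-\zeta,\qquad s+\gamma t\ge5-g_2(\rho_r)-\zeta. \tag{5.6}$$

*Step 2: comparison points.* For $1\le r\le N$, let

$$p_r=(s_r,t_r)=\big(5-g_1(\rho_r),\ \sqrt N\,\Delta_r^+\big).$$

Extend $p_r$ to a vector $\hat x_r\ge0$ by taking $\rho=\rho_r$, $y^1$ and $y^2$ from (R2), $\omega_1=0$ and $\omega_2=\Delta_r^+-\Delta_r$. Then $\mathcal E(\hat x_r)=0$ and $\|z\|_\infty\le2e^{6N}$. Hence

$$F(\hat x_r)=\rho_r,\qquad\|\hat x_r\|^2\le\|p_r\|^2+4ne^{-4N}\le\|p_r\|^2+\zeta. \tag{5.7}$$

Similarly, take $(s,t)=(5,0)$, $\rho=0$, $y^1$ and $y^2$ from (R2), and $\omega_i=g_i(0)\in[0,3]$. This gives a vector $\hat x_0\ge0$ with $F(\hat x_0)=0$ and $\|\hat x_0\|^2\le26$.

*Step 3: choice of the parameters.* Comparing $x^*$ with $\hat x_0$ in (5.5), we obtain

$$F(x^*)+\tfrac14\|x^*\|^2\le6.5 .$$

So $\|x^*\|^2\le26$ and $F(x^*)<e^2=\rho_1$. The origin violates (5.6), so $F(0)>\rho_N$. In particular $x^*\ne0$, which completes (a).

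The function $F(x(\varepsilon))$ is continuous on $[0,\infty)$, and by (4.2) it tends to $F(0)$ as $\varepsilon\to\infty$. Hence there are $0<\varepsilon_1<\dots<\varepsilon_N$ with $F(x(\varepsilon_r))=\rho_r$.

*Step 4: location of $x(\varepsilon_r)$.* Let $p=(s,t)$ be the first two coordinates of $x(\varepsilon_r)$. Since $F(x(\varepsilon_r))=F(\hat x_r)$, (5.5) gives $\|x(\varepsilon_r)\|\le\|\hat x_r\|$. By (5.7),

$$\|p\|^2\le\|p_r\|^2+\zeta.$$

Write $p_r=\nu_1(1,0)+\nu_2(1,\gamma)$, where $\nu_2=N\Delta_r^+$ and $\nu_1=s_r-\nu_2$. Lemma 5.3 gives $0\le\nu_2\le2\le s_r\le4$. Thus $\nu_1,\nu_2\ge0$ and $\nu_1+\nu_2\le4$. Moreover, if $\nu_2>0$, then $s_r+\gamma t_r=5-g_2(\rho_r)$. Therefore (5.6) yields

$$\langle p-p_r,p_r\rangle=\nu_1(s-s_r)+\nu_2(s+\gamma t-s_r-\gamma t_r)\ge-4\zeta.$$

It follows that

$$\|p-p_r\|^2=\|p\|^2-\|p_r\|^2-2\langle p-p_r,p_r\rangle\le9\zeta,$$

and so $|t-t_r|\le3e^{-N}\le0.025/\sqrt N$.

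By Lemma 5.3, $t_r\le0.1/\sqrt N$ for odd $r$ and $t_r\ge0.4/\sqrt N$ for even $r$. This proves (b). Finally,

$$\mathcal L\ge\frac{N-1}{4\sqrt N}\ge\frac{31}{128}\sqrt N\ge\frac{\sqrt N}{22}\|x^*\|.\qquad∎$$

**Remarks** (1) The swings in Theorem 5.1 have width at least $\delta\|x^*\|$, where $\delta=1/(21\sqrt N)$, and their number is of order $\delta^{-2}$. So Theorem 4.1(a) is sharp up to a constant, already in dimension $O(\log^2(1/\delta))$.

(2) Write $M=C^TC$ and $q=-C^Tb$. Then $x(\varepsilon)$ minimizes $\|Cx-b\|^2+\varepsilon\|x\|^2$ over $x\ge0$. The theorem therefore applies to the ridge path of nonnegative least squares, in contrast with Example 4.1.

(3) The matrices are very ill-conditioned. By Theorem 4.1(b), this cannot be avoided.

Combining Theorems 4.1 and 5.1, we obtain our answers to questions (*ii*) and (*iii*).

**Corollary 5.1** *Let $\beta(n,K)$ be the supremum of $\mathcal L/\|x^*\|$ over all problems* LCP($M,q$) *with $x^*\ne0$, where $M$ is symmetric positive definite of order $n$ and $\kappa(M)\le K$. Let $\beta(n)=\sup_K\beta(n,K)$.*

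(a) *For $n\ge200$,*

$$\tfrac1{32}\,2^{\sqrt{n/32}}\le\beta(n)\le2n^{3/2}\,2^{n/2}.$$

(b) *For $\log K\ge1376$ and $n\ge8(\log_2\log K)^2$,*

$$\tfrac1{210}\sqrt{\log K}\le\beta(n,K)\le2+\sqrt{\log K}.$$

**Proof.** The upper bounds are those of Theorem 4.1. The matrix in Theorem 5.1 has order at most $8k^2$. Its order can be increased by appending diagonal entries equal to one of its eigenvalues and appending zeros to $q$. This changes none of $\kappa(M)$, $\mathcal L$ and $\|x^*\|$.

For (a), take $k=\lfloor\sqrt{n/8}\rfloor\ge5$ and use $22\sqrt2<32$. For (b), take the largest $k$ with $43\cdot2^k\le\log K$. Then $k\ge5$, $8k^2\le n$ and $N>(\log K)/86$, and the bound follows from $22\sqrt{86}<210$. ∎

We do not know whether $\beta(n)$ grows exponentially in $n$.
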